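# Non-Clashing Teaching Within Two Examples of Optimal: A Threshold at Linear Neighborhood Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the non-clashing teaching dimension (NCTD) is NP-hard. When negative examples are allowed, Bhore, Khazaliya, and Mc Inerney [ICLR 2026] gave the first FPT algorithm under a structural parameter: it handles closed neighborhoods in graphs of small vertex cover number.

We show that two spare examples make the problem tractable far more generally. On every graph class of linear neighborhood complexity, a non-clashing teaching map of size at most NCTD + 2 for any set of closed neighborhoods can be computed in polynomial time. This covers all classes of bounded expansion, twin-width, or merge-width. The error and the degree of the polynomial do not depend on the class.

Both the error and the exponent of the neighborhood complexity are best possible unless P = NP. On some class of linear neighborhood complexity, it is NP-hard to distinguish NCTD ≤ 1 from NCTD ≥ 3. For all $\varepsilon>0$ and $K$, on some class of neighborhood complexity $O(m^{1+\varepsilon})$, it is NP-hard to distinguish NCTD ≤ 1 from NCTD > $K$. Lastly, computing the NCTD of a set of balls exactly is FPT parameterized by vertex integrity, but NP-hard for graphs of bounded treedepth.

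## 1 Introduction

In machine teaching, a teacher who knows a target concept selects a few labeled examples from which a learner can recover it. Non-clashing teaching [KSZ19, FKS+23] needs the fewest examples among the batch models that meet the collusion-avoidance criterion of Goldman and Mathias.

Let $\mathcal C\subseteq 2^X$ be a finite concept class. A *non-clashing teaching map* (NCTM) assigns a set $T(C)\subseteq X$ to each $C\in\mathcal C$ so that, for all distinct $C,C'$, some example in $T(C)\cup T(C')$ lies in exactly one of $C$ and $C'$. Such an example *distinguishes* them. The *size* of $T$ is $\max_C|T(C)|$, and $\mathrm{NCTD}(\mathcal C)$ is the least size of an NCTM. Requiring $T(C)\subseteq C$ gives *positive* NCTMs and the parameter $\mathrm{NCTD}^+$.

The worst-case behavior of the NCTD is now understood. It is at most quadratic in the VC-dimension [HWLW17, KSZ19], and this is tight [HS26, BCIM26]. Much less is known about finding a good map for a given class. Deciding whether the NCTD is at most 1 is NP-hard [KSZ19], even for closed neighborhoods in planar graphs [KK26]. For balls in graphs, the positive variant was studied in [CCMR24, GKMR25], and it is FPT parameterized by vertex integrity [GKMR25].

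Bhore, Khazaliya, and Mc Inerney [BKM26] turned to closed neighborhoods, which can represent every finite concept class. They obtained FPT algorithms by treedepth for the positive variant, and by vertex cover number for the general one. They left open the more general parameters, as well as the structural parameterizations of the general variant for balls. Khazaliya and Kuske [KK26] then proposed studying the NCTD on graph classes of linear neighborhood complexity.

### 1.1 Our Contributions

We study how well the following problem can be approximated.

> **N-NCTD**
> **Input:** A graph $G$, a set $\mathcal B$ of closed neighborhoods in $G$, and an integer $k$.
> **Question:** Is $\mathrm{NCTD}(\mathcal B)\le k$?

For $\alpha\ge1$, let $\nu_\alpha(G)$ be the least $c$ such that
$$|\{N[v]\cap A: v\in V(G)\}|\le c|A|^\alpha\quad\text{for all nonempty }A\subseteq V(G).$$
A graph class has *linear neighborhood complexity* if $\nu_1$ is bounded on it. Examples are the classes of bounded expansion and their $r$-th powers for fixed $r$ [RSS19], and the classes of bounded twin-width [BFLP24] or merge-width [BG25]. These include all proper minor-closed classes and all classes of bounded treewidth or clique-width.

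In Section 2, we compute an NCTM of size at most $\mathrm{NCTD}(\mathcal B)+2$ in FPT time parameterized by $\nu_1(G)$ (Theorem 2). No decomposition of $G$ is needed. The reason is that, up to two examples, the NCTD is attained on a subclass whose size depends only on $\nu_1(G)$. It follows that the largest NCTD of closed neighborhoods in graphs of twin-width at most $t$ is $\Theta(t)$ (Corollary 4), whereas the VC-dimension only gives $O(t^2)$. For graphs of bounded degeneracy, one spare example suffices (Theorem 5).

In Section 3, we prove that Theorem 2 is optimal in two senses, unless P = NP. First, the error 2 cannot be lowered to 1 (Theorem 6). Second, if the parameter $\nu_1$ is replaced by $\nu_{1+\varepsilon}$ for any $\varepsilon>0$, then no FPT or XP algorithm guarantees a size bounded by any function of the optimum alone (Theorem 7). These lower bounds hold on graph classes that we construct, and particular classes may be easier.

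In Section 4, we consider exact algorithms for balls. The problem is NP-hard at bounded treedepth (Theorem 11) and FPT by vertex integrity (Theorem 12). This settles the four open entries for the NCTD of balls in [BKM26, Table 1]: it is FPT by vertex cover number and vertex integrity, and para-NP-hard by treedepth and treewidth. Table 1 summarizes the results.

| Concepts | Parameter | FPT guarantee | NP-hard for a constant parameter value |
|---|---|---|---|
| Closed neighborhoods | degeneracy | optimum + 1 (Th. 5) | 1 vs. 2 [KK26] |
| Closed neighborhoods | clique-width | optimum + 2 (Th. 2) | 2 vs. 3 (Th. 11) |
| Closed neighborhoods | $\nu_1$ | optimum + 2 (Th. 2) | 1 vs. 3 (Th. 6) |
| Closed neighborhoods | $\nu_{1+\varepsilon}$ | – | 1 vs. any fixed $K$ (Th. 7) |
| Balls | vertex integrity | exact (Th. 12) | – |
| Balls | treedepth | – | 2 vs. 3 (Th. 11) |

*Table 1: Results for the NCTD. "$a$ vs. $b$" means distinguishing NCTD ≤ $a$ from NCTD ≥ $b$.*

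**Earlier ideas that we use.** Moran, Shpilka, Wigderson, and Yehudayoff [MSWY15] applied Haussler's packing lemma to the dual class in order to shrink a class with two examples. The same lemma is the standard source of near-twins in graphs of linear neighborhood complexity. Removing a small block of concepts that share an example, and teaching that block separately, was done for planar graphs in [KK26].

In Section 3, each concept has a home block and writes prescribed sets in the neighboring blocks. This layout comes from the recursive construction of Hanneke and Shaeiri [HS26]. We add a Label Cover instance that decides whether a level costs an example. We also control the neighborhood complexity, using high girth or a bounded number of prescribed sets.

## 2 Additive Approximation Algorithms

We begin with some terminology. Logarithms are in base 2. The *trace* of a concept $C$ on $Z\subseteq X$ is $C\cap Z$. The *trace* of an example $x$ on $\mathcal D\subseteq\mathcal C$ is $\mathcal D_x:=\{C\in\mathcal D:x\in C\}$. For $c,\alpha\ge1$, the class $\mathcal C$ is *$(c,\alpha)$-bounded* if, for all $m\ge1$:

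- the concepts have at most $cm^\alpha$ traces on any $m$ examples;
- the examples have at most $cm^\alpha$ traces on any $m$ concepts.

The *split graph of $\mathcal C$* (see [BKM26]) consists of the independent set $X$, a clique $\{v_C:C\in\mathcal C\}$, and the edges $v_Cx$ for $x\in C$. The clique lies in every $N[v_C]$. Hence, $\{N[v_C]:C\in\mathcal C\}$ has the same NCTD and $\mathrm{NCTD}^+$ as $\mathcal C$.

**Lemma 1.** *Every set of closed neighborhoods in a graph $G$ is $(\nu_\alpha(G),\alpha)$-bounded. Conversely, the split graph of a $(c,\alpha)$-bounded class satisfies $\nu_\alpha\le2c+1$.*

*Proof.* The first claim holds since $x\in N[v]$ if and only if $v\in N[x]$. For the second, let $A$ be a set of $m$ vertices. The closed neighborhoods of the clique vertices have at most $cm^\alpha$ traces on $A$, and so do those of the vertices in $X\setminus A$. At most $m$ vertices remain. ∎

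**Theorem 2.** *Let $\mathcal C\subseteq 2^X$ be $(c,1)$-bounded and let $s:=16c^2\log(2c)$. An NCTM for $\mathcal C$ of size at most*
$$2+\max\{\mathrm{NCTD}(\mathcal D):\mathcal D\subseteq\mathcal C,\ |\mathcal D|\le s\}\ \le\ \mathrm{NCTD}(\mathcal C)+2$$
*can be computed in $2^{O(s^2)}(|\mathcal C|+|X|)^{O(1)}$ time, without knowing $c$. This applies to any set of closed neighborhoods in a graph $G$, with $c=\nu_1(G)$.*

The algorithm repeatedly uses two examples to cut off a small block of concepts. The next lemma provides them. Its proof is the Haussler–Chazelle packing argument [Hau95], included to make the dependence on $c$ explicit.

**Lemma 3.** *If $\mathcal D\subseteq\mathcal C$ and $|\mathcal D|>s$, then there are $x,y\in X$ with $1\le|\mathcal D_x\setminus\mathcal D_y|\le s$.*

*Proof.* Let $N:=|\mathcal D|$, $\mathcal F:=\{\mathcal D_x:x\in X\}$, and $M:=|\mathcal F|$. Taking one example for each member of $\mathcal F$ distinguishes all the concepts in $\mathcal D$. Thus, $N\le cM$, and so $M>2c$. The VC-dimension $d\geq1$ of $\mathcal F$ satisfies $2^d\le cd\le2c\,2^{d/2}$, whence $d\le2\log(2c)$. Let $\delta$ be the least size of the symmetric difference of two distinct members of $\mathcal F$. It suffices to show that $\delta\le s$.

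Set $m:=\lfloor M/(2c)\rfloor+1$, and draw $C_1,\dots,C_m\in\mathcal D$ uniformly and independently. Given this sequence and $i\in[m]$, draw $F\in\mathcal F$ uniformly. Then draw $F'$ uniformly among the members of $\mathcal F$ that agree with $F$ on all $C_j$ with $j\ne i$. Let $e_i$ be the probability that $F$ and $F'$ differ on $C_i$.

Fix the sequence, and let $\mu$ be the distribution of the pattern of $F$ in $\{0,1\}^m$. Its support has VC-dimension at most $d$. So, the subgraph of the hypercube induced by the support has an orientation with out-degrees at most $d$ [HLW94]. Summing over the edges $pp'$ of this subgraph gives
$$\sum_{i}e_i=\sum_{pp'}\frac{2\mu(p)\mu(p')}{\mu(p)+\mu(p')}\le2\sum_{pp'}\min\{\mu(p),\mu(p')\}\le2d.$$
By symmetry, $\mathbb E[e_m]\le2d/m\le4dc/M$.

On the other hand, $C_1,\dots,C_{m-1}$ split $\mathcal F$ into at most $c(m-1)\le M/2$ classes. Hence, for $i=m$, we have $F\ne F'$ with probability at least $1/2$. As $C_m$ is independent of $(F,F')$, we get $\mathbb E[e_m]\ge\delta/(2N)$. Therefore, $\delta\le8dcN/M\le8dc^2\le s$. ∎

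*Proof of Theorem 2.* Start with $\mathcal D:=\mathcal C$. While $\mathcal D\neq\emptyset$, let the *block* $\mathcal E$ be a smallest set among $\mathcal D$ and the nonempty sets $\mathcal D_x\setminus\mathcal D_y$. By Lemma 3, $|\mathcal E|\le s$. Compute an optimal NCTM for $\mathcal E$. If $\mathcal E\ne\mathcal D$, then add the two examples $x,y$ defining $\mathcal E$ to each of its teaching sets. Remove $\mathcal E$ from $\mathcal D$.

Two concepts in the same block are distinguished by the map for that block. A concept in a later block either misses $x$ or contains $y$, and so it is distinguished from every concept in $\mathcal E$. Thus, we obtain an NCTM of the stated size. The inequality in the statement holds since an NCTM restricts to every subclass.

To find an optimal NCTM for $\mathcal E$, guess for each pair of concepts which of their two teaching sets distinguishes them. There are at most $2^{s^2}$ guesses. Each leaves, for every concept, a Set Cover instance whose universe has fewer than $s$ elements. Dynamic programming solves it in $2^s$ times polynomial time. ∎

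**Corollary 4.** *Every $(c,1)$-bounded class has NCTD at most $2\log c+\log\log(2c)+6$. Every set of closed neighborhoods in a graph of twin-width at most $t\geq2$ has NCTD at most $2t+O(\log t)$. Both bounds are tight up to a constant factor.*

*Proof.* We have $\mathrm{NCTD}(\mathcal D)\le\log|\mathcal D|$ [DFSZ14, KSZ19], so Theorem 2 gives the first bound. The second follows since twin-width at most $t$ implies $\nu_1\le(t+2)2^{t+1}+1$ [BFLP24].

The class $2^{[t]}$ is $(2^t,1)$-bounded and has NCTD $\lceil t/2\rceil$ [FKS+23]. Its split graph has twin-width at most $t$, as seen by first contracting the clique vertices, one at a time, into a single vertex. ∎

In sparse graphs, one positive example defines a block, as in the planar argument of [KK26].

**Theorem 5.** *For a set $\mathcal B$ of closed neighborhoods in a $d$-degenerate graph $G$, an NCTM of size at most $\mathrm{NCTD}(\mathcal B)+1$ and a positive NCTM of size at most $\mathrm{NCTD}^+(\mathcal B)+1$ can be computed in $2^{O(d^2)}|V(G)|^{O(1)}$ time.*

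*Proof.* Fix a center for each concept. Let $v$ have minimum degree in the subgraph induced by the centers of the remaining concepts $\mathcal D$. Then $1\le|\mathcal D_v|\le d+1$. Proceed as in Theorem 2 with the block $\mathcal D_v$ and the single added example $v$, which is positive for the whole block. ∎

## 3 Matching Lower Bounds

In this section, we prove the following two theorems.

**Theorem 6.** *There is a constant $c$ such that, for sets $\mathcal B$ of closed neighborhoods in split graphs with $\nu_1\le c$, it is NP-hard to distinguish $\mathrm{NCTD}^+(\mathcal B)\le1$ from $\mathrm{NCTD}(\mathcal B)\ge3$.*

**Theorem 7.** *For every $\varepsilon>0$ and integer $K\geq1$, there is a constant $c$ such that, for sets $\mathcal B$ of closed neighborhoods in split graphs with $\nu_{1+\varepsilon}\le c$, it is NP-hard to distinguish $\mathrm{NCTD}^+(\mathcal B)\le1$ from $\mathrm{NCTD}(\mathcal B)>K$.*

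Both proofs iterate one operation on concept classes, built from a Label Cover instance. If the instance is satisfiable, then one example per concept continues to suffice. If it is far from satisfiable, then each application forces one more example.

A Label Cover instance $\Phi$ consists of a bipartite graph $F$ with sides $V_1,V_2$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$ with $u\in V_1$. A labeling $\lambda:V(F)\to\Sigma$ *satisfies* $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. We call $\Phi$ *$K$-unsatisfiable* if, for every choice of nonempty lists $\Lambda_u\subseteq\Sigma$ of size at most $K$, some edge $uv$ has $\pi_{uv}(\Lambda_u)\cap\Lambda_v=\emptyset$.

The PCP and parallel repetition theorems [ALM+98, Raz98, Fei98] give the following. For every $\eta>0$, there are $\Sigma$ and $\Delta$ such that, when $F$ has maximum degree at most $\Delta$, it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than an $\eta$-fraction of the edges. If $\eta<1/K^2$, then the latter instances are $K$-unsatisfiable, as seen by picking a random label from each list. From now on, $K$, $\Sigma$, and $\Delta$ are such constants.

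### The Construction

We first need a locally sparse graph in which every color appears between any two large sets. A bipartite graph $H$ is *$(\sigma,\beta)$-sparse* if, for every set $U$ contained in one side,
$$\sum_{a:\ |N(a)\cap U|\ge2}|N(a)\cap U|\le\sigma|U|^{1+\beta}.$$
Every bipartite graph is $(|V(H)|,0)$-sparse.

**Lemma 8.** *Given integers $q\ge2$ and $g\ge1$, one can construct in $q^{O(g)}$ time a $(6,1/g)$-sparse bipartite graph $H$, with nonempty sides $A,B$ and edges colored by $q$ colors, with the following property. Any $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge|A|/q$ and $|B'|\ge|B|/q$ are joined by an edge of every color.*

*Proof.* Let $p$ be the least prime with $p\equiv1\pmod{1024q^4}$, and $r$ the least prime with $r\equiv1\pmod{4p^{7g}}$. By Linnik's theorem, $r=q^{O(g)}$. By quadratic reciprocity, $p$ is a square modulo $r$. Hence, [LPS88] gives an explicit $(p+1)$-regular graph $R$ on $N=r(r^2-1)/2$ vertices, of girth at least $2\log_pr>12g$, whose nontrivial eigenvalues have absolute value at most $2\sqrt p$.

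Since $\sqrt p>32q^2$, the expander mixing lemma has two consequences:

1. any set of at least $N/2$ vertices induces average degree at least $(p+1)/2-2\sqrt p\ge q$;
2. any two disjoint sets of at least $N/(16q^2)$ vertices are joined by an edge.

By the first, we can greedily find at least $N/(4q)$ vertex-disjoint stars with $q$ leaves in $R$. Number the leaves of each star from 1 to $q$. Let $A$ and $B$ be two disjoint sets of at least $N/(16q)$ stars each. Join $a\in A$ to $b\in B$ by an edge of color $j$ if their $j$-th leaves are adjacent in $R$. The second consequence, applied to the $j$-th leaves of $A'$ and $B'$, gives the required edge of color $j$.

A cycle of length $\ell\geq2$ in $H$ yields a cycle of length at most $3\ell$ in $R$. So, $H$ is simple and has girth greater than $4g$.

Let $U$ lie in one side. For each vertex with $d\ge2$ neighbors in $U$, form $\lfloor d/2\rfloor\ge d/3$ disjoint pairs of these neighbors. View the pairs as the edges of a multigraph on $U$. They correspond to edge-disjoint paths of length 2 in $H$, and so this multigraph has no cycle of length at most $2g$. By the Moore bound, it has at most $2|U|^{1+1/g}$ edges. Thus, $H$ is $(6,1/g)$-sparse. ∎

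Let $\mathcal I\subseteq2^X$ be a class of nonempty concepts, and let $\mathcal P\subseteq2^X$ be a nonempty family, whose members we call *templates*. We construct a class $\Phi(\mathcal I,\mathcal P)$ as follows.

1. Take $H$ from Lemma 8 with the color set $\mathcal P\times\mathcal P\times2^\Sigma$, so that $q=|\mathcal P|^22^{|\Sigma|}$. The value of $g$ is chosen later.
2. Let $W:=(V_1\times A)\cup(V_2\times B)$. Two elements $(u,a),(v,b)\in W$ are *adjacent* if $uv\in E(F)$ and $ab\in E(H)$.
3. Let $w=(u,a)$ and $w'=(v,b)$ be adjacent, with $u\in V_1$, and let $(P,Q,S)$ be the color of $ab$. Set
$$M(w',w):=\pi_{uv}^{-1}(\Sigma\setminus S)\times P,\qquad M(w,w'):=S\times Q.$$
4. The domain is $W\times\Sigma\times X$, and the *block* of $w$ is $\{w\}\times\Sigma\times X$. For all $w\in W$ and $I\in\mathcal I$, there is a concept with *home* $w$:
$$C_{w,I}:=(\{w\}\times\Sigma\times I)\ \cup\bigcup_{w'\text{ adjacent to }w}\{w'\}\times M(w,w').$$

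Concepts with the same home agree outside its block. We also record the following consequence of step 3.

> (∗) If $w=(u,a)$ and $w'=(v,b)$ are adjacent, $u\in V_1$, and $\pi_{uv}(\ell)=\ell'$, then $(w,\ell,x)\notin C_{w',I'}$ or $(w',\ell',x')\notin C_{w,I}$, for all $I,I',x,x'$.

Indeed, the first holds if $\ell'\in S$, and the second otherwise. Taking $x\in I$ and $x'\in I'$ shows that concepts with adjacent homes are distinct. All the other pairs are clearly distinct, and all the concepts are nonempty.

Call $(\mathcal I,\mathcal P)$ *$k$-hard* if, for every NCTM $T$ of size at most $k$ for $\mathcal I$, there are $I\in\mathcal I$ and $P\in\mathcal P$ with $|T(I)|=k$ and $P\cap T(I)=I\cap T(I)$. In particular, $(\mathcal I,\mathcal I)$ is $k$-hard whenever $\mathrm{NCTD}(\mathcal I)\ge k$.

**Lemma 9.** *Let $\mathcal C:=\Phi(\mathcal I,\mathcal P)$ and $1\le k\le K$.*

1. *If $\Phi$ is satisfiable and $\mathrm{NCTD}^+(\mathcal I)\le1$, then $\mathrm{NCTD}^+(\mathcal C)\le1$.*
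2. *If $\Phi$ is $K$-unsatisfiable and $(\mathcal I,\mathcal P)$ is $k$-hard, then $\mathrm{NCTD}(\mathcal C)\ge k+1$.*

*Proof.* For the first claim, let $\lambda$ satisfy $\Phi$. Since the concepts of $\mathcal I$ are nonempty, it has a positive NCTM of the form $I\mapsto\{t(I)\}$. For $w=(u,a)$, teach $C_{w,I}$ with the positive example $(w,\lambda(u),t(I))$.

Concepts with the same home are distinguished because $t$ is non-clashing. Concepts with adjacent homes are distinguished by (∗). If two homes are distinct and non-adjacent, then neither concept meets the other's home block, and so they are distinguished as well.

For the second claim, suppose that $T$ is an NCTM of size at most $k$ for $\mathcal C$. For each $w\in W$, define
$$T_w(I):=\{x\in X:(w,\ell,x)\in T(C_{w,I})\text{ for some }\ell\in\Sigma\}.$$
The concepts $C_{w,I}$ and $C_{w,I'}$ differ exactly on $\{w\}\times\Sigma\times(I\triangle I')$. Hence, $T_w$ is an NCTM of size at most $k$ for $\mathcal I$.

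By $k$-hardness, there are $I_w\in\mathcal I$ and $P_w\in\mathcal P$ that agree on $T_w(I_w)$, where $|T_w(I_w)|=k$. This exhausts the budget of $C_{w,I_w}$, so its whole teaching set lies in the block of $w$. Let $\Lambda_w$ be the set of the $\Sigma$-coordinates of this teaching set. Then $1\le|\Lambda_w|\le K$.

There are at most $q$ possible pairs $(P_w,\Lambda_w)$. So, for each $u\in V(F)$, some pair $(P_u,\Lambda_u)$ is shared by at least a $1/q$-fraction of the elements of $W$ with first coordinate $u$. As $\Phi$ is $K$-unsatisfiable, some edge $uv$ with $u\in V_1$ has $\pi_{uv}(\Lambda_u)\cap\Lambda_v=\emptyset$. By Lemma 8, there are $w=(u,a)$ with the pair $(P_u,\Lambda_u)$ and $w'=(v,b)$ with the pair $(P_v,\Lambda_v)$ such that $ab$ is an edge of color $(P_u,P_v,\Lambda_v)$.

Let $C:=C_{w,I_w}$ and $C':=C_{w',I_{w'}}$. If $(w,\ell,x)\in T(C)$, then $\pi_{uv}(\ell)\notin\Lambda_v$, and thus
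$$(w,\ell,x)\in C'\iff x\in P_u\iff x\in I_w\iff(w,\ell,x)\in C.$$
If $(w',\ell,x)\in T(C')$, then $\ell\in\Lambda_v$, and thus
$$(w',\ell,x)\in C\iff x\in P_v\iff x\in I_{w'}\iff(w',\ell,x)\in C'.$$
So, $T$ does not distinguish $C$ and $C'$, a contradiction. ∎

Next, we bound the number of traces created by the construction.

**Lemma 10.** *Let $1\le\alpha\le2$ and $0\le\beta\le1$. If $\mathcal I\cup\mathcal P$ is $(c,\alpha)$-bounded and $H$ is $(\sigma,\beta)$-sparse, then $\Phi(\mathcal I,\mathcal P)$ is $(\kappa c,\alpha+\beta)$-bounded, where $\kappa$ depends only on $\sigma$, $\Delta$, and $|\Sigma|$.*

*Proof.* Consider either a set $Z$ of $m$ examples or a set $\mathcal D$ of $m$ concepts. Let $m_w$ be the number of these examples in the block of $w$, or of these concepts with home $w$, respectively. For $u\in V(F)$, let
$$U_u:=\{b: m_{(v,b)}>0\text{ for some neighbor }v\text{ of }u\text{ in }F\}.$$
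Then $\sum_u|U_u|\le\Delta m$. For $w=(u,a)\in W$, let $d_w$ be the number of neighbors of $a$ in $U_u$. By sparsity,
$$\sum_{w:\,d_w\ge2}d_w\le\sigma(\Delta m)^{1+\beta}.\tag{1}$$

**Traces of the concepts on $Z$.** We group the concepts by their home $w=(u,a)$.

- If $m_w\ge1$, then the concepts with home $w$ have at most $cm_w^\alpha$ traces. This gives at most $cm^\alpha$ traces in total.
- If $m_w=0$ and $d_w\ge2$, then they have a single trace. By (1), there are at most $\sigma(\Delta m)^{1+\beta}$ such $w$.
- If $m_w=0$ and $d_w=1$, then let $b$ be the neighbor of $a$ in $U_u$. Let $Z_{u,b}$ be the part of $Z$ in the blocks of the elements $(v,b)$ with $uv\in E(F)$. The trace is determined by $(u,b)$, a subset of $\Sigma$, and the trace of one template on the projection of $Z_{u,b}$ to $X$. As $\sum_{u,b}|Z_{u,b}|\le\Delta m$, this gives at most $2^{|\Sigma|}c(\Delta m)^\alpha$ traces.
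- If $m_w=d_w=0$, then the trace is empty.

**Traces of the examples on $\mathcal D$.** We group the examples $(w,\ell,x)$ by $w=(u,a)$.

- Suppose that $m_w\ge1$ or $d_w\ge2$. Given $w$ and $\ell$, the trace is determined by the membership of $x$ in $m_w$ concepts of $\mathcal I$ and at most $d_w$ templates. So, $w$ contributes at most $|\Sigma|c(m_w+d_w)^\alpha$ traces. Since $m_w+d_w\le m$, inequality (1) bounds the total by
$$|\Sigma|\,c\,m^{\alpha-1}\big(2m+\sigma(\Delta m)^{1+\beta}\big).$$
- If $m_w=0$ and $d_w=1$, then let $b$ be as above. The trace consists of all the concepts of $\mathcal D$ whose homes lie in some subset of $\{(v,b):uv\in E(F)\}$. This gives at most $2^\Delta\Delta m$ traces.
- If $m_w=d_w=0$, then the trace is empty.

Both totals are at most $\kappa cm^{\alpha+\beta}$ for a suitable $\kappa$. ∎

### Proofs of the Lower Bounds

Both proofs start from $\mathcal I_1:=\{\{0\},\{1\}\}$. This class is $(2,1)$-bounded, and its NCTD and $\mathrm{NCTD}^+$ equal 1.

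*Proof of Theorem 7.* We may assume that $\varepsilon\le1$. Let $g:=\lceil K/\varepsilon\rceil$, and set $\mathcal I_{j+1}:=\Phi(\mathcal I_j,\mathcal I_j)$ for $j=1,\dots,K$. Each step takes time polynomial in the sizes of $\Phi$ and $\mathcal I_j$, with exponent $O(g)$. Thus, $\mathcal I_{K+1}$ is constructed in $|\Phi|^{O(g^K)}$ time, which is polynomial.

By Lemma 9 and induction, $\mathrm{NCTD}^+(\mathcal I_{K+1})\le1$ if $\Phi$ is satisfiable. Likewise, $\mathrm{NCTD}(\mathcal I_j)\ge j$ for all $j\le K+1$ if $\Phi$ is $K$-unsatisfiable.

By Lemma 10 with $(\sigma,\beta)=(6,1/g)$, the class $\mathcal I_{K+1}$ is $(2\kappa^K,1+K/g)$-bounded. By Lemma 1, its split graph satisfies $\nu_{1+\varepsilon}\le4\kappa^K+1$. ∎

To keep the exponent equal to 1, we need $H$ to have constant size, and hence a constant number of templates. Theorem 2 shows that this cannot work for three steps unless P = NP. It does work for two.

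*Proof of Theorem 6.* Let $K:=2$, $g:=1$, and $\mathcal I_2:=\Phi(\mathcal I_1,\mathcal I_1)$, with domain $X_2$. The graph $H$ used in this step has constant size. So, for some constant $D$, each concept of $\mathcal I_2$ contains at most $D$ examples, and each example lies in at most $D$ concepts.

Greedily partition $X_2$ into at most $D^2$ parts so that no concept contains two examples from the same part. Let $\mathcal P$ consist of these parts, $\emptyset$, and $X_2$. Set $\mathcal I_3:=\Phi(\mathcal I_2,\mathcal P)$. This takes polynomial time.

The members of $\mathcal I_2\cup\mathcal P$ have at most $Dm+1+|\mathcal P|$ traces on any $m$ examples. The examples have at most $D^2(Dm+1)$ traces on any $m$ members. Hence, $\mathcal I_2\cup\mathcal P$ is $(O(1),1)$-bounded. As $|\mathcal P|\le D^2+2$, the second graph $H$ also has constant size, and so it is $(O(1),0)$-sparse. By Lemmas 10 and 1, the split graph of $\mathcal I_3$ satisfies $\nu_1=O(1)$.

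If $\Phi$ is satisfiable, then $\mathrm{NCTD}^+(\mathcal I_3)\le1$ by Lemma 9. Suppose now that $\Phi$ is 2-unsatisfiable, so that $\mathrm{NCTD}(\mathcal I_2)\ge2$. By Lemma 9, it remains to show that $(\mathcal I_2,\mathcal P)$ is 2-hard.

Let $T$ be an NCTM of size at most 2 for $\mathcal I_2$. Delete examples from its teaching sets for as long as it remains non-clashing. Some concept $I$ keeps two examples $x,y$, and so $T(I)=\{x,y\}$.

If $x$ and $y$ have the same label in $I$, then one of the templates $\emptyset$ and $X_2$ agrees with $I$ on both. Otherwise, say $x\in I$ and $y\notin I$. Since $y$ could not be deleted, some concept agrees with $I$ on $x$ but not on $y$. That concept contains both $x$ and $y$, so they lie in different parts. The part containing $x$ is then a template that agrees with $I$ on $\{x,y\}$. ∎

## 4 Exact Algorithms and Hardness for Balls

We now ask for the exact NCTD of a given set $\mathcal B$ of balls in a graph.

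**Theorem 11.** *Deciding whether $\mathrm{NCTD}(\mathcal B)\le2$ is NP-complete for sets of balls of radius 3 in graphs of treedepth at most 238. Consequently, N-NCTD with $k=2$ is NP-complete on a class of bounded clique-width.*

*Proof.* Membership in NP is clear. We reduce from Unary Bin Packing, where the item sizes sum to the total capacity of the bins. This contains 3-Partition and is NP-hard.

Divide each bin into *slots* and each item into *units*, all of size 1. Create an example $e_z$ for each slot, unit, and bin $z$, forming the sets $E_{\rm slot}$, $E_{\rm unit}$, and $E_{\rm bin}$. The slots are the *left agents*, and the units and items are the *right agents*. Each agent $z$ has two associated sets:

| Agent $z$ | $D(z)$ | $Z(z)$ |
|---|---|---|
| slot in bin $j$ | $E_{\rm unit}\cup\{e_z,e_j\}$ | $E_{\rm unit}$ |
| unit | $\{e_z\}$ | $E_{\rm slot}$ |
| item | $\{e_u:u\text{ is a unit of }z\}$ | $E_{\rm bin}$ |

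Each agent $z$ also has 16 examples $z_{r,t}$, for $r\in[4]$ and $t\in\mathbb Z_4$. Write $Q_r^t:=\{z_{r,t},z_{r,t+1}\}$. Let $Y(z)$ be the set of all the examples $z'_{2,t}$ of the agents $z'$ on the opposite side. The agent $z$ has the following 33 concepts, where $t,t'\in\mathbb Z_4$:

- the *main concept* $M_z:=D(z)\cup Y(z)\cup Q_1^0\cup Q_2^0\cup Q_3^0\cup Q_4^0$;
- the *first helpers* $(D(z)\triangle Z(z))\cup Y(z)\cup Q_1^t\cup Q_2^{t'}\cup Q_3^0\cup Q_4^0$;
- the *second helpers* $D(z)\cup Y(z)\cup Q_1^0\cup Q_3^t\cup Q_4^{t'}$.

For the first direction, let $T$ be an NCTM of size at most 2. Arrange the 16 helpers of one kind as the torus $\mathbb Z_4\times\mathbb Z_4$, which has 32 edges. An example distinguishes a helper from at most one of its four neighbors. Hence, all 32 available examples are spent on these edges. So, the first helpers only use examples $z_{r,t}$ with $r\in\{1,2\}$, and the second helpers only those with $r\in\{3,4\}$.

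The concept $M_z$ differs from the two helpers with $t=t'=0$ exactly on $Z(z)$ and on $Q_2^0$, respectively. Thus, $T(M_z)$ consists of some $p(z)\in Z(z)$ and an example of $Q_2^0$. The latter lies in all the main concepts of the opposite side.

Let $z$ be a slot of bin $j$ with $p(z)=e_u$, where $u$ is a unit of item $i$. Since $e_u$ lies in $M_z$, $M_u$, and $M_i$, the non-clashing condition forces
$$p(u)=e_z\quad\text{and}\quad p(i)=e_j.\tag{2}$$
By the first equality, $z\mapsto u$ is injective, and hence a bijection from slots to units. By the second, all the units of an item correspond to slots of a single bin. This is a packing.

For the reverse direction, a packing gives a map $p$ satisfying (2). Teach $M_z$ with $\{p(z),z_{2,0}\}$, the first helpers with $\{z_{1,t},z_{2,t'}\}$, and the second helpers with $\{z_{3,t},z_{4,t'}\}$. Every pair of concepts is distinguished:

- Two helpers of $z$ of the same kind are distinguished since, for $t\ne\tau$, we cannot have both $z_{r,t}\in Q_r^\tau$ and $z_{r,\tau}\in Q_r^t$.
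- The chosen examples $z_{2,\cdot}$ distinguish $M_z$ and the first helpers from the second helpers. The example $p(z)$ distinguishes $M_z$ from the first helpers.
- The chosen examples $z_{1,\cdot}$ and $z_{3,\cdot}$ distinguish the helpers of $z$ from all the concepts of other agents.
- The example $z_{2,0}$ distinguishes $M_z$ from the other main concepts on its side.
- For a slot $z$ and a right agent $z'$, either $p(z)\notin M_{z'}$, or (2) gives $p(z')\in M_z\setminus M_{z'}$.

It remains to realize the concepts as balls. Call $E_{\rm slot}$, $E_{\rm unit}$, $E_{\rm bin}$, and the two sets $Y(\cdot)$ *large*. Each concept $C$ of an agent $z$ is a union of large sets and a *remainder*. The remainder consists of examples $z_{r,t}$, together with $\{e_z,e_j\}$ if $z$ is a slot in bin $j$, and $D(z)$ otherwise. The graph $G$ has:

1. a vertex for each example;
2. for each large set, a hub adjacent to its examples;
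3. for each concept $C$, a path $x_Cy_Cy'_C$, where $y_C$ is adjacent to the hubs of the large sets in this union, and $y'_C$ to the remainder;
4. an edge $oo'$, where $o$ is adjacent to all the $x_C$, and $o'$ to all the $y'_C$ and all the hubs.

The ball of radius 3 around $x_C$ consists of $C$ and all the vertices that are not examples. So, these balls have the same NCTD as the class.

Delete $o$, $o'$, and the five hubs. Each remaining component belongs to a bin or an item. Delete $e_j$ from the component of bin $j$. From the component of an item, delete the $3\cdot33+16=115$ vertices created for that agent. All the components now have at most 116 vertices, and so the treedepth is at most $7+115+116=238$.

Finally, the balls are closed neighborhoods in $G^3$, and fixed powers of graphs of bounded clique-width have bounded clique-width [ST07]. ∎

A graph has *vertex integrity* at most $w$ if it has a vertex set $S$ such that $|S|+|V(J)|\le w$ for every component $J$ of $G-S$.

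**Theorem 12.** *Deciding whether $\mathrm{NCTD}(\mathcal B)\le k$ for a set $\mathcal B$ of balls in $G$ is FPT parameterized by the vertex integrity of $G$.*

We use first-order logic with two variables and counting quantifiers, $\mathrm C^2$. Given a $\mathrm C^2$ sentence with unary predicates $P_1,\dots,P_h$, one can compute a Presburger formula that defines the set of vectors $(|P_1|,\dots,|P_h|)$ attained by its finite models [KT15, BKT24].

*Proof.* Let $w$ be the vertex integrity, and compute a corresponding set $S$ in FPT time [DDH16]. Every finite distance in $G$ is at most $\rho:=(w+1)^2$. For each ball of $\mathcal B$, fix a center and a radius at most $\rho$.

The *parts* are the components of $G-S$, together with $S$ if it is nonempty. Number the vertices within each part. The *profile* of a part records the distances in $G$ among its vertices, their distances to each vertex of $S$, and which pairs (vertex number, radius) were fixed above. The number of possible profiles is bounded by a computable function of $w$. For $u$ and $v$ in different parts,
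$$\mathrm{dist}(u,v)=\min_{s\in S}\big(\mathrm{dist}(u,s)+\mathrm{dist}(s,v)\big).$$
So, whether a vertex lies in a ball depends only on the two profiles, the two vertex numbers, the radius, and whether the two parts coincide.

On a set of $m$ vertices, all but $w(\rho+1)m$ balls therefore have a trace determined by a profile, a vertex number, and a radius. Likewise, on a set of $m$ balls, all but $wm$ vertices have a trace determined by a profile and a vertex number. Thus, $\mathcal B$ is $(f(w),1)$-bounded for a computable $f$. By Corollary 4, we may assume that $k$ is bounded by a computable function of $w$.

Take the parts as the universe, with a unary predicate for each profile. Let $R_{i,r,j}(x,y)$ mean that vertex $j$ of $y$ is in the teaching set of the ball of radius $r$ around vertex $i$ of $x$. Counting quantifiers express that each teaching set has size at most $k$.

The non-clashing condition quantifies over the parts $x,y$ containing the two centers. Examples in $x$ or $y$ are handled by atomic formulas. For the other examples, we must express that some part $z\notin\{x,y\}$ of a given profile satisfies $R_{i,r,j}(x,z)$. Consider the parts $z\ne x$ of that profile that satisfy $R_{i,r,j}(x,z)$. The statement holds exactly when there are at least two of them, or there is at least one and $y$ is not among them. This is expressible in $\mathrm C^2$.

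We obtain a sentence that depends only on $w$ and $k$, and that also states that the profile predicates partition the universe. It has a model with the profile counts of the input if and only if $\mathrm{NCTD}(\mathcal B)\le k$. Compute its Presburger formula and eliminate the quantifiers, in time depending only on $w$. Evaluating the result on the profile counts takes FPT time. ∎

## 5 Conclusion

For closed neighborhoods, linear neighborhood complexity allows a teacher to come within two examples of the optimum in FPT time. Unless P = NP, this error cannot be reduced, and no guarantee in terms of the optimum alone survives at any larger exponent.

We do not know whether one spare example suffices under clique-width or twin-width, although Theorem 11 shows that some error is needed there unless P = NP. Another question concerns balls of unbounded radius in minor-free graphs. These need not have linearly many traces, so Theorem 2 does not apply. Is there an FPT approximation for them whose ratio is independent of the excluded minor?
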